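# Convergence and sharp worst-case growth in incremental adaptive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental adaptation law updates the parameter estimate from its value one delay earlier. For a first-order plant it is known to give asymptotic tracking, with the estimate and the control bounded in mean square over a sliding window. We show that tracking holds for every continuous regressor, bounded or not, and we determine how large these signals can become at individual instants. Let the regressor be bounded, Hölder of order $\alpha\in[0,1]$ in time, and Hölder of order $2\alpha$ in the tracking error (for $\alpha>1/2$ it then depends on time only). For constant parameters, or $\alpha$-Hölder parameters having the delay as a period, the estimate and the control are $O(t^{1/(2+2\alpha)})$. This order is optimal for every $\alpha$, already with two constant parameters. The control can be unbounded even when the regressor and all its derivatives are bounded. Finally, for bounded regressors and references, a saturation with a self-tuned level keeps all signals bounded without a prior bound on the parameters.

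## 1. Introduction

We study the scalar plant

$$\dot x=\theta^0(t)^\top\varphi^0(t,x)+bu .$$

The regressor $\varphi^0$ is known and continuous, and only the sign of the constant $b\neq0$ is known. The unknown vector $\theta^0$ is continuous and has a known period $\tau$. If it is constant, any $\tau>0$ will do.

For a continuously differentiable reference $x_d$, the tracking error $e=x-x_d$ obeys

$$\dot e=b\big(\theta(t)^\top\varphi(t,e)+u\big),\tag{1}$$

where $\theta=(\theta^0,1)/b$ and $\varphi(t,e)=(\varphi^0(t,x_d+e),-\dot x_d)$. The last entries are dropped when $x_d$ is constant. Throughout, $|\cdot|$ is the Euclidean norm and $\tilde\theta=\hat\theta-\theta$.

For constant parameters, the classical design [1, 2] combines the controller

$$u=-\operatorname{sgn}(b)\kappa e-\hat\theta^\top\varphi\tag{2}$$

with the integral law $\dot{\hat\theta}=\operatorname{sgn}(b)\gamma\varphi e$, where $\kappa,\gamma>0$. Its Lyapunov function contains $|\tilde\theta(t)|^2$, so the estimate is bounded at every instant. The incremental law is

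$$\hat\theta(t)=\hat\theta(t-\tau)+\operatorname{sgn}(b)\gamma\varphi(t,e(t))e(t),\quad t\ge0,\qquad \hat\theta=\hat\theta_0\ \text{ on }[-\tau,0).\tag{3}$$

Its Lyapunov functional contains only $\int_{t-\tau}^t|\tilde\theta|^2$, which does not exclude tall, narrow peaks.

Xu [3] used a law of this type for periodic parameters and obtained convergence of the error in mean square over a period. Sun [4, Theorem 1], using a Barbalat-like lemma from [5], proved for constant parameters that $e(t)\to0$ and that $\int_{t-\tau}^t|\hat\theta|^2$ and $\int_{t-\tau}^tu^2$ are bounded. That proof uses a bound on $\varphi$ which is uniform in time. The method was later carried over to strict-feedback systems [6].

The update term is printed with the opposite sign in [4]. The sign in (3) is the one that the argument requires: with the other sign and $\varphi\equiv1$, the characteristic equation $(s+\kappa|b|)(1-\exp(-\tau s))=\gamma|b|$ has a positive root.

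Pointwise bounds are usually obtained by saturating the estimate at a level known to exceed the unknown quantity; see [7, 8, 9] and [4, Remark 2]. We know of no earlier result that gives the pointwise size of the signals in the unsaturated loop (1)–(3). The closest one concerns the Volterra operator $V$. The powers $(I-V)^k$ are bounded on $L^2$ but grow like $k^{1/4}$ on $L^\infty$ [10]. That result treats a fixed iteration with a worst-case initial function. In our problem the coefficients change from one period to the next, and the initial parameter error may be a constant vector.

Theorem 1 below strengthens [4, Theorem 1] for the same controller and the same law. It removes the boundedness of the regressor from the tracking statement. For bounded regressors in the Hölder class of Assumption 1, it also gives

$$|\hat\theta(t)|+|u(t)|\le C(1+t)^{1/(2+2\alpha)} .$$

Theorem 2 shows that this order cannot be lowered within that class. In particular, the mean-square bounds of [4] cannot be replaced by uniform ones. Theorem 3 obtains uniform bounds, for bounded regressors and references, by a modification of (3) that needs no bound on $\theta$.

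## 2. Analysis of the unsaturated incremental system

We use the following variant of the lemma in [4, 5]. It requires no mean-square bound on the derivative.

**Lemma 1.** *Let $g\ge0$ be locally absolutely continuous and integrable on $[0,\infty)$. Suppose that $\dot g\le pq$ almost everywhere, where $p,q\ge0$, $q\in L^2(0,\infty)$ and $\sup_{t\ge\tau}\int_{t-\tau}^tp^2<\infty$. Then $g(t)\to0$.*

**Proof.** For $s\in[t-\tau,t]$ we have $g(t)\le g(s)+\int_{t-\tau}^tpq$. Averaging over $s$ gives

$$g(t)\le\frac1\tau\int_{t-\tau}^tg+\Big(\int_{t-\tau}^tp^2\Big)^{1/2}\Big(\int_{t-\tau}^tq^2\Big)^{1/2}\longrightarrow0.\qquad\blacksquare$$

In the remaining proofs of this section and in the Appendix, time is measured in units of $\tau$. Put

$$a=\tau\kappa|b|,\qquad \phi=\sqrt{\tau\gamma|b|}\,\varphi,\qquad v=\operatorname{sgn}(b)\sqrt{\tau|b|/\gamma}\;\tilde\theta,$$

with $\varphi$ evaluated along the solution. Then (1)–(3) become

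$$\dot e=-ae-\phi^\top v,\qquad v(t)=v(t-1)+\phi(t)e(t).\tag{4}$$

We write $\|g\|_{[t]}=(\int_{t-1}^t|g|^2)^{1/2}$. The norm $\|g\|_{C^\alpha}$ is the supremum norm plus, if $\alpha>0$, the Hölder constant of order $\alpha$. Thus $\alpha=1$ corresponds to bounded Lipschitz functions.

**Lemma 2.** *If $\dot E=-aE-\phi^\top W+f$ and $W(t)=W(t-1)+\phi E+g$, then*

$$\frac{d}{dt}E^2+|W(t)|^2-|W(t-1)|^2=-2aE^2-|\phi E+g|^2+2Ef+2W^\top g.\tag{5}$$

**Proof.** Add $\frac{d}{dt}E^2=-2aE^2-2W^\top\phi E+2Ef$ to the identity $|W(t)|^2-|W(t-1)|^2=2W^\top(\phi E+g)-|\phi E+g|^2$. $\blacksquare$

**Assumption 1** (of order $\alpha\in[0,1]$). *We have $\|\theta\|_{C^\alpha}<\infty$. For each $R$ there is $H_R$ such that, for $t,t'\ge0$ and $|e|,|e'|\le R$,*

$$|\varphi(t,e)|\le H_R,\qquad|\varphi(t,e)-\varphi(t',e')|\le H_R\big(|t-t'|^\alpha+|e-e'|^{2\alpha}\big).$$

*For $\alpha=0$ only the first inequality is required.*

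The case $\alpha=0$ is the boundedness condition used in [4]. For $\alpha>1/2$ the assumption forces $\varphi$ to be independent of $e$. Set

$$\beta=\frac1{2+2\alpha}.$$

**Theorem 1.** *Let $\varphi$ be continuous, and let $\theta$ be continuous and $\tau$-periodic. Every maximal solution of (1)–(3) is defined on $[0,\infty)$ and has the following properties.*

*(i) The error $e(t)$ tends to zero, $e$ and $\varphi e$ belong to $L^2(0,\infty)$, $\int_{t-\tau}^t|\hat\theta|^2$ is bounded, and*

$$\sup_{s\ge0}\sum_{j=0}^\infty e^2(s+j\tau)<\infty .$$

*(ii) If Assumption 1 holds with order $\alpha$, then $\int_{t-\tau}^tu^2$ is bounded and*

$$|\hat\theta(t)|+|u(t)|\le C(1+t)^{\beta},\qquad t\ge0.\tag{6}$$

*The constant $C$ depends only on $\alpha,b,\kappa,\gamma,\tau,e(0),\hat\theta_0,\|\theta\|_{C^\alpha}$ and the numbers $H_R$.*

**Proof.** *Step 1: convergence.* Let $L(t)=e^2(t)+\|v\|_{[t]}^2$ and $L_0=L(0)$. Up to scaling, this is the functional of [3, 4]. Identity (5) with $f=0$ and $g=0$ gives

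$$L(t)+\int_0^t\big(2ae^2+|\phi e|^2\big)=L_0.\tag{7}$$

On each interval $[j,j+1)$ the delayed term is known, bounded and continuous. Hence (4) reduces there to a scalar differential equation with a continuous right-hand side. Peano's theorem gives local solutions, and (7) excludes finite escape. The function $v$ can jump only at integers.

By (7), $e$ and $\phi e$ belong to $L^2$, and $\|v\|_{[t]}^2\le L_0$. Since $\frac d{dt}e^2\le2|v||\phi e|$, Lemma 1 gives $e\to0$.

*Step 2: the sampled error.* Let $s\ge1$ and $r\in[s-1,s]$. By (5), $\frac d{dt}e^2\le|v(t-1)|^2-|v(t)|^2$. Integrate over $[r+j,s+j]$ and sum over $0\le j\le J$. The terms in $v$ telescope, so

$$\sum_{j=0}^Je^2(s+j)\le\sum_{j=0}^Je^2(r+j)+L_0 .$$

Averaging over $r$ bounds the right-hand side by $L_0/(2a)+L_0$. For $s<1$ there is one further term, which is at most $L_0$. Thus

$$\sum_{j=0}^\infty e^2(s+j)\le S:=\Big(2+\frac1{2a}\Big)L_0\qquad(s\ge0).\tag{8}$$

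This proves (i).

*Step 3: bounded regressors.* From now on Assumption 1 holds, and $C$ denotes constants with the dependence stated in the theorem. Since $e$ is bounded, so is $\phi$, and therefore $|\hat\theta|+|u|\le C(1+|v|)$. This gives the mean-square bound on $u$ and reduces (6) to a bound on $v$.

Write $t=s+k$ with $s\in[0,1)$ and $k$ an integer. By (8) and Schwarz's inequality,

$$|v(t)|\le|v(s-1)|+C\sum_{j=0}^k|e(s+j)|\le C(1+t)^{1/2}.\tag{9}$$

This settles the case $\alpha=0$.

*Step 4: a local estimate for differences.* Let $\alpha>0$. By (4) and (7), $\|\dot e\|_{[t]}\le C$ for $t\ge1$. Together with Assumption 1, this gives

$$|e(s)-e(s')|\le C|s-s'|^{1/2},\qquad|\phi(s)-\phi(s')|\le C|s-s'|^\alpha\qquad(|s-s'|\le1).\tag{10}$$

In view of (9), it suffices to consider $t=s_0+k$ with $s_0\in[1,2)$ and an integer $k\ge1$. For $0<h\le1$ put $\Delta g(s)=g(s+h)-g(s)$. We claim that

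$$\int_t^{t+h}|\Delta v|^2\le C\big(kh^{1+\alpha}+h\big).\tag{11}$$

Set $\ell=h^{1-\alpha}\in[h,1]$. Let $\psi$ be the continuous function that equals $1$ on $[0,\ell]$, vanishes outside $(-\ell,2\ell)$, and is linear on the two remaining intervals. Define

$$\psi_j(s)=\psi(s-s_0-j),\qquad A_j^2=\int\psi_j|\Delta v|^2,\qquad B_j^2=\int\psi_j(s)e^2(s+h)\,ds .$$

By (8), $\sum_jB_j^2\le3\ell S$.

The pair $(E,W)=(\Delta e,\Delta v)$ satisfies the equations of Lemma 2 with

$$f=-(\Delta\phi)^\top v(\cdot+h),\qquad g=(\Delta\phi)\,e(\cdot+h).$$

Over the support of $\psi_j$ we have $\int(\Delta e)^2\le Ch^2$, by the bound on $\dot e$, and $\int f^2\le Ch^{2\alpha}$. Multiply (5) by $\psi_j$, where $j\ge1$, and integrate by parts:

$$\begin{aligned}A_j^2-A_{j-1}^2&\le\int\dot\psi_j(\Delta e)^2+2\int\psi_j|\Delta e||f|+2\int\psi_j|\Delta v||g|\\&\le Ch^2/\ell+Ch^{1+\alpha}+Ch^\alpha A_jB_j .\end{aligned}$$

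The width $\ell$ was chosen so that $h^2/\ell=h^{2\alpha}\ell=h^{1+\alpha}$. Let $A=\max_{0\le j\le k}A_j$. Summing, and using $\sum_{j=1}^kB_j\le(3k\ell S)^{1/2}$, we obtain

$$A^2\le A_0^2+Ckh^{1+\alpha}+C(kh^{1+\alpha})^{1/2}A .$$

Hence $A^2\le2A_0^2+Ckh^{1+\alpha}$.

It remains to bound $A_0$. On $[0,5]$ the function $v$ is bounded by (9), so $e$ is Lipschitz there. By (4) and (10), $v$ is then $\alpha$-Hölder on each interval $[i,i+1)\subset[0,5]$. On the support of $\psi_0$ we therefore have $|\Delta v|\le Ch^\alpha$ outside a set of measure at most $5h$, and $|\Delta v|\le C$ on that set. Thus $A_0^2\le C(\ell h^{2\alpha}+h)\le Ch$. Since $\psi_k=1$ on $[t,t+h]$, claim (11) follows.

*Step 5: from averages to point values.* Let $m(h)=h^{-1}\int_t^{t+h}v$. By (11),

$$|m(2h)-m(h)|=\frac1{2h}\Big|\int_t^{t+h}\Delta v\Big|\le C\big(k^{1/2}h^{\alpha/2}+1\big).$$

Put $h_i=2^{-i}k^{-1/(1+\alpha)}$, and let $I$ be the first index with $h_I\le k^{-2/\alpha}$. Then $I\le C\log(k+1)$. By (7), $|m(h_0)|\le(L_0/h_0)^{1/2}\le Ck^\beta$. Moreover $k^{1/2}h_0^{\alpha/2}=k^\beta$. Summing a geometric series gives

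$$|m(h_I)|\le Ck^\beta+C\log(k+1).$$

Finally, let $0\le r\le h_I$. Iterating (4) and using (10),

$$|v(t+r)-v(t)|\le|v(s_0+r)-v(s_0)|+Ck\big(r^\alpha+r^{1/2}\big)\le C+Ckr^{\alpha/2}\le C .$$

So $|v(t)-m(h_I)|\le C$, and $|v(t)|\le Ck^\beta$. $\blacksquare$

**Remark 1.** The integral law does not give $e\to0$ for every continuous regressor. Its normalized loop is $\dot e=-ae-\phi v$, $\dot v=\phi e$. Start from $(e,v)=(0,1)$. Let $\phi\ge0$ have one continuous pulse of area $2\pi$ in each unit interval, with all the pulses together lasting at most $1/(2a)$. Put $\Phi(t)=\int_0^t\phi$ and $Q=(e+\sin\Phi)^2+(v-\cos\Phi)^2$. Then

$$\dot Q=-2ae(e+\sin\Phi)\le\tfrac a2\sin^2\Phi ,$$

so $Q\le1/4$. Hence $|e|\ge1/2$ at some instant of every pulse. The incremental law avoids this through the term $|\phi e|^2$ in (7), which acts as nonlinear damping in the sense of [1].

We turn to the sharpness of (6). The next lemma produces one high peak and then returns the loop to a state from which another can be produced.

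**Lemma 3.** *Consider (4) with $\phi,v\in\mathbb R^2$. There are $\sigma\in(0,1)$ and $H_*$, depending only on $a$, and absolute constants $C_j$, with the following property. Let $0<\eta\le\sigma$, and suppose that at an integer time $T$*

$$\|v_1+a\|_{[T]}\le\sigma,\qquad e^2(T)+\|v_2\|_{[T]}^2\le\sigma^2\eta^2.\tag{12}$$

*Let $\alpha\in[0,1]$, and take integers $N\ge N_0(a,\eta)$, $k=\lfloor\sigma^2N^{1+\alpha}\rfloor$ and $K\ge k$. Then there are an integer $T'>T$ and a smooth regressor $\phi$ on $[T,T']$, vanishing near both ends, such that:*

*(a) at some $t_*\in[T+k,\,T+2K+k+1]$, we have $\phi(t_*)=(0,1)$ and $|v_2(t_*)|\ge\eta\sqrt N/4$;*

*(b) $\|\phi\|_{C^\alpha}\le H_*$, and $|\phi^{(j)}|\le C_j(1+N^{j+1}K^{-1/2})$ for every $j\ge0$;*

*(c) $\|v_1+a\|_{[T']}\le\|v_1+a\|_{[T]}+2\eta$ and $e^2(T')+\|v_2\|_{[T']}^2\le\sigma^2\eta^2/4$.*

The proof is given in the Appendix.

**Theorem 2.** *Fix $b\ne0$, $\kappa,\gamma,\tau>0$ and $\alpha\in[0,1]$. There are a constant vector $\theta\in\mathbb R^2$ and numbers $H,c>0$ for which the following statements hold. In each of them $e(0)=0$, $\hat\theta_0=0$, the regressor depends on time only, and $M(t)=\min\{|u(t)|,|\hat\theta(t)|\}$.*

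*(i) For every sufficiently large $T$, there is a smooth $\varphi$ with $\|\varphi\|_{C^\alpha}\le H$ and $\sup_{0\le t\le T}M(t)\ge cT^\beta$.*

*(ii) For every positive function $r(t)=o(t^\beta)$, there is a smooth $\varphi$ with $\|\varphi\|_{C^\alpha}\le H$ and $\limsup_{t\to\infty}M(t)/r(t)=\infty$.*

*(iii) There is a smooth $\varphi$, bounded together with each of its derivatives, for which $M$ is unbounded.*

**Proof.** Choose $\theta$ so that $v=(-a,0)$ on $[-1,0)$. Then $\theta_2=0$, condition (12) holds at time $0$ for every $\eta$, and $|e|\le a$ by (7).

At an instant where $\phi=(0,1)$,

$$u=-\operatorname{sgn}(b)\kappa e-\frac{v_2}{\tau b},\qquad|\hat\theta|\ge\sqrt{\frac{\gamma}{\tau|b|}}\,|v_2| .$$

It therefore suffices to bound $|v_2|$ from below at the instants $t_*$ of Lemma 3.

For (i), put $\bar T=T/\tau$. Apply the lemma once, with $\eta=\sigma/4$, $N=\lfloor(\bar T/4)^{1/(1+\alpha)}\rfloor$ and $K=k$, and set $\phi=0$ afterwards. Then $t_*\le3k+1\le\bar T$, and $\sqrt N$ is at least a constant multiple of $T^\beta$.

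For (ii) and (iii), apply the lemma on consecutive intervals $[T_m,T_{m+1}]$, $m\ge1$, with $T_1=0$ and $\eta_m=2^{-m-1}\sigma$. Since $2\sum_m\eta_m=\sigma$, property (c) gives (12) at every stage. The pieces vanish near their ends, so the resulting $\phi$ is smooth and $\|\phi\|_{C^\alpha}\le2H_*$.

For (ii), take $K_m=k_m$. Choose $N_m$ so large that $k_m\ge T_m+1$ and

$$\eta_mt^\beta\ge m\big(1+r(\tau t)\big)\qquad\text{for all }t\ge k_m .$$

The $m$th peak occurs at a time $t_m\in[k_m,4k_m]$. Since $\sqrt{N_m}\ge k_m^\beta$,

$$|v_2(t_m)|\ge\frac{\eta_mt_m^\beta}8\ge\frac m8\big(1+r(\tau t_m)\big).$$

For (iii), choose $N_m$ with $\eta_m\sqrt{N_m}\ge m$, and take $K_m=N_m^{2m+2}$. The $m$th peak has height at least $m/4$. By (b), $|\phi^{(j)}|\le2C_j$ in all stages $m\ge j$. Only finitely many stages precede these, so each derivative is bounded. $\blacksquare$

**Remark 2.** In all these examples $e(t)\to0$ and $\int_{t-\tau}^tu^2$ is bounded, by Theorem 1. The peaks occur without disturbances, and for every choice of the design parameters.

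**Remark 3.** Suppose that $\theta$ is constant and that $\varphi$ is bounded and Lipschitz in $(t,e)$ on every strip $|e|\le R$. Then Assumption 1 holds with $\alpha=1/2$, and the growth is $O(t^{1/3})$. If $\varphi$ depends on time only, the growth is $O(t^{1/4})$, which is optimal. For state-dependent Lipschitz regressors, our results place the worst-case exponent in $[1/4,1/3]$ but do not determine it.

## 3. Robust treatment with a self-tuned saturation

By Theorem 2, the law (3) has to be changed if a bounded control is to be guaranteed. We make the change for the higher-order disturbed plant

$$y^{(n)}=\theta^0(t)^\top\varphi^0(t,x)+bu+w(t),\qquad x=(y,\dot y,\dots,y^{(n-1)}),\tag{13}$$

with $\theta^0$ and $b$ as before. The case $n=1$, $w=0$ is the plant of Section 1.

**Assumption 2.** *The regressor $\varphi^0$ is continuous, and is bounded uniformly in $t$ when $x$ ranges over a bounded set. The functions $y_d,\dot y_d,\dots,y_d^{(n)}$ are continuous and bounded. The disturbance is measurable and satisfies $|w|\le\bar w$ for an unknown constant $\bar w$.*

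Let $e_f=(d/dt+\lambda)^{n-1}(y-y_d)$ with $\lambda>0$. Then $\nu=\dot e_f-y^{(n)}$ is a known function of $(t,x)$. For a tolerance $\delta>0$, define the dead-zone variable $z$ of [11] by

$$\varsigma=\max\{-1,\min\{1,e_f/\delta\}\},\qquad z=e_f-\delta\varsigma .$$

If $w\equiv0$ we also allow $\delta=0$, in which case $\varsigma=0$, $z=e_f$ and $\bar w=0$. With $\varphi=(\varphi^0,\nu,\varsigma)$ and $\theta=(\theta^0,1,\bar w)/b$, we have

$$\dot e_f=b(\theta^\top\varphi+u)+w-\bar w\varsigma,\qquad z(w-\bar w\varsigma)\le0.\tag{14}$$

Let $\operatorname{sat}_\rho$ denote the projection onto the ball of radius $\rho$ about the origin. We use

$$\begin{aligned}u&=-\operatorname{sgn}(b)\kappa z-\hat\theta^\top\varphi,\\ \hat\theta(t)&=\operatorname{sat}_{\rho(t)}\big(\hat\theta(t-\tau)\big)+\operatorname{sgn}(b)\gamma\varphi z,\\ \dot\rho&=\mu\max\{|\hat\theta(t-\tau)|-\rho,\,0\},\end{aligned}\tag{15}$$

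with $\hat\theta=\hat\theta_0$ on $[-\tau,0)$. The level $\rho$ rises at a rate proportional to the amount that the saturation removes.

Several related ideas are known. Growing truncation sets are used in stochastic approximation [12]. Online estimation of an uncertainty bound appears in [13] and, for sliding repetitive control, in [14]. A different delay-based controller without a parameter bound is given for a scalar linear plant in [15]. The feature of (15) used below is that the motion of $\rho$ cancels the Lyapunov term caused by a saturation level that is too low.

**Theorem 3.** *Let Assumption 2 hold, and let $\kappa,\gamma,\mu>0$, $\rho(0)\ge0$, $\hat\theta_0$ and $x(0)$ be arbitrary. Every maximal solution of (13), (15) is defined on $[0,\infty)$. The signals $x$, $\rho$, $\hat\theta$ and $u$ are bounded, $z(t)\to0$, and*

$$\limsup_{t\to\infty}|y(t)-y_d(t)|\le\delta/\lambda^{n-1}.$$

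*In particular, tracking is asymptotically exact when $w\equiv0$ and $\delta=0$.*

**Proof.** Local solutions exist on successive intervals of length $\tau$ by Carathéodory's theorem. As a function of $e_f$, the quantity $z^2$ is continuously differentiable with derivative $2z$. Hence (14) and (15) give

$$\frac d{dt}z^2\le-2\kappa|b|z^2-2b\,\tilde\theta^\top\varphi z.\tag{16}$$

Put $\Theta=\max_t|\theta(t)|$, $q=\hat\theta(t-\tau)$, $p=\operatorname{sat}_\rho(q)$ and $d=|q-p|$, so that $\dot\rho=\mu d$. If $d>0$, then $p=\rho q/|q|$ and $q-p=dq/|q|$. In all cases, therefore, $(q-p)^\top(\theta-p)\le d(\Theta-\rho)$. Since $\theta(t)=\theta(t-\tau)$,

$$|p-\theta|^2=|q-\theta|^2-d^2+2(q-p)^\top(\theta-p)\le|\tilde\theta(t-\tau)|^2+2d(\Theta-\rho).\tag{17}$$

The second line of (15) gives

$$|\tilde\theta(t)|^2=|p-\theta|^2+2\operatorname{sgn}(b)\gamma\,\tilde\theta(t)^\top\varphi z-\gamma^2|\varphi z|^2.\tag{18}$$

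Consider

$$L=z^2+\frac{|b|}\gamma\Big(\int_{t-\tau}^t|\tilde\theta|^2+\frac{(\rho-\Theta)^2}\mu\Big).$$

The derivative of $(\rho-\Theta)^2/\mu$ is $2d(\rho-\Theta)$, which cancels the last term of (17). Combining (16)–(18), we obtain

$$\dot L\le-2\kappa|b|z^2-\gamma|b||\varphi z|^2.\tag{19}$$

Thus $z$ and $e_f$ are bounded, and

$$\rho\le\Theta+\big(\mu\gamma L(0)/|b|\big)^{1/2}.$$

The filter $(d/dt+\lambda)^{-(n-1)}$ is stable, so $x$ is bounded, and with it $\varphi$. Now $|\hat\theta|\le\rho+\gamma|\varphi||z|$ is bounded, and hence so is $u$. These bounds also exclude finite escape.

By (19), $z$ and $\varphi z$ belong to $L^2$. Lemma 1 applied to (16) gives $z\to0$, so $\limsup|e_f|\le\delta$. Each of the $n-1$ first-order factors of the filter has asymptotic gain $1/\lambda$, which yields the bound on $y-y_d$. $\blacksquare$

**Remark 4.** The robust design in [4, Theorem 3] uses the value of $\bar w/|b|$ and bounds $u$ in mean square. Theorem 3 uses no bound on $w$ or $\theta^0$, allows periodic parameters, and bounds $u$ at every instant.

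## 4. Concluding remarks

For the first-order plant, the incremental law gives asymptotic tracking with every continuous regressor, which the integral law does not. Its estimate and control, however, may be unbounded. Under Assumption 1 their worst-case growth has exactly the order $t^{1/(2+2\alpha)}$. This ranges from $t^{1/2}$ for bounded regressors to $t^{1/4}$ for bounded Lipschitz functions of time. Under Assumption 2, one additional scalar state removes the growth without prior knowledge of the size of the parameters. The exact exponent remains undetermined for state-dependent Lipschitz regressors, and for regressors with bounded higher derivatives.

## Appendix

We prove Lemma 3. The construction stores an oscillating profile in $v_2$ and then holds the regressor constant. The harmonics of the profile drift in phase at different rates, and the profile is chosen so that they line up after $k$ periods.

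Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$. Put

$$\epsilon=\sqrt{\eta/K},\qquad G(t)=N^{-1/2}\sum_{n=N+1}^{2N}\cos\Big(2\pi nt-\frac k{2\pi n}\Big).$$

The function $G$ has period $1$, and $\|G\|_{[t]}^2=1/2$.

Below, $C$ denotes constants that depend only on $a$, and in particular not on $\sigma$. The number $\sigma$ is fixed by two smallness conditions, in Steps 2 and 3. We then take $N_0$ so large that, for all admissible $N$ and $K$,

$$k\ge3,\qquad N^{-1/2}\le\sigma,\qquad2\epsilon\le\sigma\eta,\qquad\sqrt K\exp(-aK)\le1 .$$

This is possible because $K\ge k\ge\lfloor\sigma^2N\rfloor$.

*Step 1: waiting.* Set $\phi=0$ for $K$ units of time. Then $v$ repeats periodically, and at the end $|e|\le\sigma\eta\exp(-aK)\le\sigma\epsilon$.

*Step 2: storing the profile.* Move the time origin to the end of Step 1. On $[0,K]$ set

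$$\phi=\epsilon\zeta\Gamma,\qquad\zeta(t)=\chi(t)\chi(K-t),\qquad\Gamma=(1,G).$$

Let $D$ be the periodic extension of $v+(a,0)$ from $[-1,0)$. By (12), $\|D\|_{[t]}\le2\sigma$ and $\|D_2\|_{[t]}\le\sigma\eta$. For $0\le t<K$, equations (4) give

$$v=(-a,0)+D+\Gamma Y,\qquad Y(t)=\epsilon\sum_{0\le j\le t}(\zeta e)(t-j),$$

$$\dot e=-ae+a\epsilon\zeta-\epsilon\zeta\big(\Gamma^\top D+|\Gamma|^2Y\big).\tag{20}$$

Let $P=\max_{[0,K]}|e|/\epsilon$. Then $|Y|\le\eta P\le\sigma P$. The last term of (20) therefore has $L^1$ norm at most $C\epsilon\sigma(1+P)$ on each unit interval.

Let $\xi$ solve $\dot\xi=-a\xi+a\zeta$ with $\xi(0)=0$, so that $0\le\xi\le1$. Variation of constants gives

$$|e-\epsilon\xi|\le C\epsilon\sigma(1+P),\qquad\text{and hence}\qquad P\le1+C\sigma(1+P).$$

We require $C\sigma\le1/3$. Then $P\le2$, $|Y|\le2\eta$ and $|e-\epsilon\xi|\le C\sigma\epsilon$.

On $[1,K-1]$ we have $\zeta=1$ and $1-\xi(t)\le\exp(-a(t-1))$. For $t\in[K-1,K)$, the sum defining $Y(t)$ has $K$ terms, and $\sum_j(1-\zeta\xi)(t-j)\le C$. Consequently

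$$|Y(t)-\eta|\le C\epsilon^2+C\sigma\eta\le C\sigma\eta .$$

At the end of this step, $\|v_1+a\|_{[t]}$ has increased by at most $2\eta$, and

$$|e(K)|\le2\epsilon\le\sigma\eta,\qquad\|v_2-\eta G\|_{[K]}\le C\sigma\eta.\tag{21}$$

*Step 3: the peak.* Move the origin to the end of Step 2, and set $\phi(t)=(0,\chi(t))$. From now on $v_1$ repeats periodically, and $(e,v_2)$ satisfies (4) with the scalar regressor $\chi$. Define

$$\omega_n=2\pi n+\frac1{2\pi n},\qquad Z(t)=\eta N^{-1/2}\sum_{n=N+1}^{2N}\frac{\sin(\omega_n(t-k))}{\omega_n}.$$

The pair $E=e+\chi Z$, $W=v_2-\dot Z$ satisfies the equations of Lemma 2 with regressor $\chi$ and

$$f=(a\chi+\dot\chi)Z,\qquad g(t)=-\chi^2(t)Z(t)-\dot Z(t)+\dot Z(t-1).$$

For complex numbers $c_n$ and every $t$,

$$\Big\|N^{-1/2}\sum_{n=N+1}^{2N}c_n\exp(i\omega_n\,\cdot)\Big\|_{[t]}\le2\max_n|c_n|.\tag{22}$$

To see this, write the variable as $t+s$ with $s\in[-1,0]$. Replacing $\exp(i\omega_ns)$ by $\exp(2\pi ins)$ changes the normalized sum by at most $N^{-1/2}\max|c_n|$, and Parseval's identity bounds what remains.

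The numbers $1/\omega_n$ and $1-\exp(-i\omega_n)$ are $O(1/N)$. By (22), $\|f\|_{[j]}+\|g\|_{[j]}\le C\eta/N$ for $j\ge1$. For $t\ge1$ we have $\chi=1$, and then

$$g(t)=-\eta N^{-1/2}\operatorname{Re}\sum_{n=N+1}^{2N}\Big(1-\exp(-i\omega_n)+\frac1{i\omega_n}\Big)\exp\big(i\omega_n(t-k)\big).$$

Here

$$1-\exp(-i\omega_n)=\frac i{2\pi n}+O(N^{-2}),\qquad\frac1{i\omega_n}=-\frac i{2\pi n}+O(N^{-3}).$$

The leading terms cancel, so $\|g\|_{[j]}\le C\eta/N^2$ for $j\ge2$.

On $[-1,0]$, the phases in $\dot Z$ and in $\eta G$ differ modulo $2\pi$ by at most $1/N$. Hence $|\dot Z-\eta G|\le\eta N^{-1/2}\le\sigma\eta$ there. Put $\Lambda(t)=E^2(t)+\|W\|_{[t]}^2$. By (21), $\Lambda(0)\le C\sigma^2\eta^2$. By (5),

$$\dot\Lambda\le\frac{f^2}{2a}+2|W||g| .$$

Integrating over unit intervals, we find that $\Lambda_*=\max_{[0,k+1]}\Lambda$ satisfies

$$\Lambda_*\le C\sigma^2\eta^2+C\eta^2\frac{k+1}{N^2}+C\eta\Big(\frac1N+\frac k{N^2}\Big)\Lambda_*^{1/2}.$$

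Since $1\le k\le\sigma^2N^2$, this gives $\Lambda_*^{1/2}\le C\sigma\eta$. We require $C\sigma\le1/16$, which completes the choice of $\sigma$.

Let $J=[k,k+1/(16N)]$. Since $\omega_n\le16N$, all phases $\omega_n(t-k)$ lie in $[0,1]$ for $t\in J$. Thus $\dot Z\ge\eta\sqrt N/2$ on $J$, and

$$\|v_2\|_{L^2(J)}\ge\frac\eta8-\frac\eta{16}=\frac\eta{16}.$$

So $|v_2|\ge\eta\sqrt N/4$ at some point of $J$. This proves (a).

*Step 4: resetting.* Suppose that $\phi=(0,1)$ is kept for all $t\ge1$. As in Step 1 of the proof of Theorem 1, $e\to0$. We show that also $\|v_2\|_{[t]}\to0$.

For fixed $h>0$,

$$m_h(t):=\frac1h\int_t^{t+h}v_2=-\frac1h\Big(e(t+h)-e(t)+a\int_t^{t+h}e\Big)\longrightarrow0 .$$

The system is time-invariant for $t\ge1$, so (5) applied to differences gives

$$\|v_2(\cdot+r)-v_2\|_{[t]}^2\le|e(1+r)-e(1)|^2+\|v_2(\cdot+r)-v_2\|_{[1]}^2 .$$

The right-hand side is independent of $t$ and tends to zero as $r\downarrow0$. By Minkowski's inequality, $\|v_2-m_h\|_{[t]}\to0$ as $h\downarrow0$, uniformly in $t\ge1$. Hence $\|v_2\|_{[t]}\to0$.

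Choose an integer $T''\ge k+2$ at which $e^2(T'')+\|v_2\|_{[T'']}^2\le\sigma^2\eta^2/4$. End the construction with $\phi(t)=(0,1-\chi(t-T''))$ on $[T'',T''+1]$. By (5), $e^2+\|v_2\|_{[t]}^2$ does not increase on this interval. Since $v_1$ has repeated periodically since Step 2, (c) follows.

*Step 5: regularity.* We use van der Corput's estimate [16, Theorem 5.9] in the following form. If $F$ is real and twice differentiable, with $0<\lambda_2\le|F''|\le8\lambda_2$ on $[N,2N]$, then

$$\Big|\sum_{N<n\le2N}\exp(2\pi iF(n))\Big|\le C\big(N\lambda_2^{1/2}+\lambda_2^{-1/2}\big)$$

with an absolute constant. Take $F(s)=st-k/(4\pi^2s)$ and $\lambda_2=k/(16\pi^2N^3)$. Since $k\le N^2$,

$$\sup|G|\le C\Big(\frac{\sqrt k}N+\frac N{\sqrt k}\Big)\le\frac{CN}{\sqrt k}.$$

Bernstein's inequality for trigonometric polynomials gives $\sup|\dot G|\le4\pi N\sup|G|$. Interpolating between these two bounds, $\|G\|_{C^\alpha}\le CN^{1+\alpha}/\sqrt k$. As $\epsilon\le k^{-1/2}$,

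$$\|\epsilon G\|_{C^\alpha}\le CN^{1+\alpha}/k\le C/\sigma^2 .$$

All other factors of $\phi$ are bounded constants or translates and reflections of $\chi$. This proves the first part of (b). The second part follows from $|G^{(j)}|\le(4\pi N)^j\sqrt N$, $\epsilon\le K^{-1/2}$ and Leibniz's rule. $\blacksquare$

The localized energy estimates in Steps 2 and 4 of the proof of Theorem 1 are modelled on Kato's local smoothing argument [17]. The phase alignment used above is the familiar focusing mechanism for dispersive equations.
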